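\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsfonts,amsmath}
\usepackage{hyperref}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{A Short Proof of the Covering Time Theorem\\ for \textsc{rrt} Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anand and Devroye showed that, for fixed $d$ and step size $\epsilon \to 0$, the Rapidly-exploring Random Tree (\textsc{rrt}) with uniform samples takes expected time $\Theta\left(\epsilon^{-d}\log\frac1\epsilon\right)$ to come within $\epsilon$ of every point of $[0,1]^d$. They used separate arguments for the upper and lower bounds. This note obtains both from one short calculation, by counting the grid cells that still contain an uncovered point. Independently of that proof, we improve their explicit lower bound by a factor of $2^{d-1}$ and give a short proof of their $O\left(\epsilon^{-3/2}\right)$ bound on the expected time to reach the right half of the unit square.
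\end{abstract}

\tableofcontents

\section{Introduction}

The Rapidly-exploring Random Tree (\textsc{rrt}), proposed by LaValle \cite{lavalle} in 1998, is a standard tool in path planning. It repeatedly draws a random point and extends the nearest vertex towards that point by a step of length at most $\epsilon$. Because the steps are cut short, the vertices are not independent, and results on covering by independent points do not apply directly.

Much of the theory concerns eventual success. Probabilistic completeness goes back to Kuffner and LaValle \cite{kuffner}, and Kleinbort et al.\ \cite{kleinbort} prove it by following the tree along a chain of balls. Karaman and Frazzoli \cite{karaman} study the quality of the paths found, and along the way they partition the space into pieces of about the step size. Esposito \cite{esposito} models the growth of the covered region by a stochastic difference equation. The order of the covering time was found by Anand and Devroye \cite[Theorem 2]{ad}: in the obstacle-free cube $[0,1]^d$, with $d$ fixed and $\epsilon \to 0$, its expectation is $\Theta\left(\epsilon^{-d}\log\frac1\epsilon\right)$.

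Their proof, the only earlier one we know, has two parts. The upper bound counts the cells of a grid that contain no vertex and compares this count with a coupon collector. The count can remain positive after the cube is covered, so the lower bound needs a second argument. That argument numbers the steps which enlarge the cover backwards from the last one, encloses the useful samples in unions of balls, and compares the waiting times with geometric random variables. The comparison is delicate, since the number given to a step depends on the future of the tree.

We count instead the cells that contain an \emph{uncovered point}. This count vanishes exactly at the covering time. Its jumps are bounded, and its chance of decreasing is proportional to its value, up to a constant factor in both directions. Both halves of the theorem then follow from one telescoping sum, and the second argument is no longer needed.

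The grid comes from \cite{ad}, as does the observation that a useful sample lies within $\epsilon$ of an uncovered point. Our use of the triangle inequality is a variant of theirs in \cite[Lemma 1]{ad}. Summing the expected decrements of a potential is the classical drift method; see Hajek \cite{hajek} and Lengler's survey \cite{lengler}. The case of drift proportional to the current value is treated by Doerr, Johannsen and Winzen \cite{djw}, with lower bounds in Witt \cite{witt} and K\"otzing \cite[Theorem 5.11]{kotzing}. What we add is the choice of the quantity to follow. None of the cited results is assumed below.

\subsection{Organization}

After the definitions, we treat the first two phases of growth distinguished in \cite{ad}. Section~\ref{sec:initial} concerns the first phase, in which the tree travels to a given region. It is not used afterwards.

Section~\ref{sec:cover} concerns the second phase, which ends when the cube is covered. The whole proof of the main theorem is in Section~\ref{sec:main}, and Section~\ref{sec:constants} is a supplement on explicit constants.

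\section{Definitions}

\subsection{The Tree}

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball in $\mathbb R^d$, and $\vol$ for Lebesgue measure.

\begin{dfn}
Fix a step size $\epsilon>0$ and a root $X_0 \in [0,1]^d$, and let the samples $Y_1,Y_2,\dots$ be independent and uniform on $[0,1]^d$. Given $X_0,\dots,X_n$, let $P_{n+1}$ be the one nearest to $Y_{n+1}$, with ties broken by least index, and set
\begin{align*}
X_{n+1} :=
\begin{cases}
Y_{n+1} & \text{if } |Y_{n+1}-P_{n+1}| \leq \epsilon, \\[4pt]
P_{n+1} + \epsilon\,\dfrac{Y_{n+1}-P_{n+1}}{|Y_{n+1}-P_{n+1}|} & \text{otherwise}.
\end{cases}
\end{align*}
The \textsc{rrt} is the tree with vertices $X_n$ and edges $(P_{n+1},X_{n+1})$, $n \geq 0$.
\end{dfn}

Thus the new vertex lies on the segment from its parent to the sample. We let $\mathcal F_n$ be the $\sigma$-algebra generated by $Y_1,\dots,Y_n$.

\subsection{Covering the Cube}

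\begin{dfn}
The uncovered set at time $n$ and the covering time are
\begin{align*}
U_n := [0,1]^d \setminus \bigcup_{0 \leq i \leq n} B(X_i,\epsilon),
\qquad
\tau := \inf\{n \geq 0 : U_n = \emptyset\}.
\end{align*}
\end{dfn}

All the estimates below are uniform in the root $X_0$.

\section{Phase 1---Reaching a Region}\label{sec:initial}

Anand and Devroye \cite[Theorem 1]{ad} show that the tree reaches $\left[\frac12,1\right]\times[0,1]$ in expected time $O\left(\epsilon^{-3/2}\right)$, by studying the Voronoi region of the rightmost vertex. We keep their idea of waiting for samples in a set of width about $\sqrt\epsilon$. If progress is measured by the distance to a point, there is no need to know which vertex becomes the parent.

\begin{thm}\label{thm:hit}
Fix $d \geq 1$ and a Borel set $A \subset [0,1]^d$ with non-empty interior, and let $\sigma := \inf\{n : X_n \in A\}$. Then $\mathbb E[\sigma] = O\left(\epsilon^{-(d+1)/2}\right)$ as $\epsilon \to 0$.
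\end{thm}

\begin{proof}
Choose a ball $B(p,3\rho) \subset A$ and let $\epsilon<\rho$. Let $w$ be a vertex nearest to $p$ at time $n$, and put $R_n := |w-p|$. Suppose $n<\sigma$, so that $R_n>3\rho$. Consider the solid cylinder of radius $\sqrt{\rho\epsilon/2}$ whose axis is the part of the segment $[p,w]$ at distance between $\rho$ and $2\rho$ from $p$. Its volume is $c\,\epsilon^{(d-1)/2}$, where $c>0$ depends only on $d$ and $\rho$.

Let $y$ be a point of the cylinder whose projection on the axis is at distance $s$ from $p$. Since $\sqrt{t^2+\rho\epsilon/2} \leq t+\epsilon/4$ for $t \geq \rho$,
\begin{align*}
|y-p| \leq s+\frac\epsilon4, \qquad |y-w| \leq R_n-s+\frac\epsilon4.
\end{align*}
In particular, the cylinder lies in $A$. If $Y_{n+1}=y$, then the parent is at least as close to $y$ as $w$ is, so
\begin{align*}
|X_{n+1}-y| \leq \max\{0,|y-w|-\epsilon\} \leq R_n-s-\frac{3\epsilon}4,
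\end{align*}
and hence $R_{n+1} \leq R_n-\epsilon/2$. As $R_n$ never increases,
\begin{align*}
\sqrt d \geq \sum_{n \geq 0}\mathbb E[R_n-R_{n+1}]
\geq \frac c2\,\epsilon^{(d+1)/2}\sum_{n \geq 0}\mathbb P[\sigma>n]
= \frac c2\,\epsilon^{(d+1)/2}\,\mathbb E[\sigma],
\end{align*}
which proves the theorem.
\end{proof}

\section{Phase 2---The Covering Time}\label{sec:cover}

\subsection{Both Bounds from One Count}\label{sec:main}

\begin{thm}[Anand and Devroye]\label{thm:main}
For every fixed $d \geq 1$, as $\epsilon \to 0$,
\begin{align*}
\mathbb E[\tau] = \Theta\left(\frac1{\epsilon^d}\log\frac1\epsilon\right).
\end{align*}
\end{thm}

Let $\epsilon \leq 1$ and $m := \lceil \sqrt d/\epsilon \rceil$. Cut $[0,1]^d$ into $N := m^d$ closed cubical cells of side $1/m$, each of diameter at most $\epsilon$. Call two cells \emph{neighbours} if the distance between them is at most $\epsilon$. The grid indices of neighbours differ by at most $m\epsilon+1 \leq \sqrt d+2$ in each coordinate, so a cell has at most $K := (2\sqrt d+5)^d$ neighbours, itself included.

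A cell is \emph{live} at time $n$ if it meets $U_n$. Let $Z_n$ be the number of live cells. Then
\begin{align*}
\tau>n \quad \text{if and only if} \quad Z_n>0.
\end{align*}

\begin{lem}\label{lem:step}
For every $n \geq 0$, we have $0 \leq Z_n-Z_{n+1} \leq K$ and
\begin{align*}
\frac{Z_n}N \leq \mathbb P\left[Z_{n+1}<Z_n \mid \mathcal F_n\right] \leq \frac{K Z_n}N.
\end{align*}
\end{lem}

\begin{proof}
Write $X,Y,P$ for $X_{n+1},Y_{n+1},P_{n+1}$. The ball $B(X,\epsilon)$ contains any cell in which $X$ lies, and it meets only neighbours of that cell. So at most $K$ cells die in this step. Moreover, some cell dies if $X$ lies in a live cell, and no cell dies unless $X$ lies in a neighbour of a live cell.

The last sentence remains true with $Y$ in place of $X$, because if $X \neq Y$ then both points lie in live cells. Indeed, every point $z$ of the half-open segment $(X,Y]$ is then in $U_n$, since for $i \leq n$,
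\begin{align*}
|z-X_i| \geq |Y-X_i|-|Y-z| \geq |Y-P|-|Y-z| = |z-P| > \epsilon,
\end{align*}
and the union of the live cells is a closed set containing $U_n$.

Finally, $Y$ is uniform and independent of $\mathcal F_n$, the live cells have total volume $Z_n/N$, and their neighbours have total volume at most $KZ_n/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $H(k) := \sum_{j=1}^k 1/j$, with $H(0)=0$, and let $\Delta_n := H(Z_n)-H(Z_{n+1})$. If $Z_{n+1}<Z_n$, then $\Delta_n$ is a sum of at least one and at most $K$ terms. Each term lies between $1/Z_n$ and $K/Z_n$, since $Z_n \leq Z_{n+1}+K \leq K(Z_{n+1}+1)$. Multiplying by the probability in Lemma~\ref{lem:step} cancels $Z_n$:
\begin{align*}
\frac1N\,\mathbf 1_{[\tau>n]} \leq \mathbb E\left[\Delta_n \mid \mathcal F_n\right] \leq \frac{K^3}N\,\mathbf 1_{[\tau>n]}.
\end{align*}
Take expectations and sum over $n \geq 0$. Since $\sum_n \Delta_n \leq H(Z_0)$, the left inequality shows that $\mathbb E[\tau]$ is finite. Hence $\sum_n \Delta_n = H(Z_0)$ almost surely, and
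\begin{align}\label{eq:both}
\frac N{K^3}\,H(Z_0) \leq \mathbb E[\tau] \leq N H(Z_0).
\end{align}
The ball $B(X_0,\epsilon)$ meets at most $K$ cells, so $N-K \leq Z_0 \leq N$. As $K$ depends only on $d$ and $N \sim d^{d/2}\epsilon^{-d}$, both bounds in \eqref{eq:both} are of order $\epsilon^{-d}\log\frac1\epsilon$.
\end{proof}

\subsection{Explicit Constants}\label{sec:constants}

Anand and Devroye also record the asymptotic upper and lower bounds $\alpha\log\alpha$ and $2^{-d}\beta\log\beta$, where
\begin{align*}
\alpha := \frac{d^{d/2}}{\epsilon^d},
\qquad
\beta := \frac1{\vol B(0,\epsilon)} = \frac{\Gamma\left(\frac d2+1\right)}{\pi^{d/2}\epsilon^d}.
\end{align*}
The upper bound in \eqref{eq:both} is asymptotic to $\alpha\log\alpha$, but the constant $K^{-3}$ in the lower bound is poor. Running the same calculation on the uncovered volume gives a bound that is $2^{d-1}$ times theirs.

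\begin{thm}\label{thm:volume}
For every $d \geq 1$ and every $\epsilon>0$,
\begin{align*}
\mathbb E[\tau] \geq \frac\beta2\log\beta.
\end{align*}
\end{thm}

\begin{proof}
Let $W_n := \beta\vol(U_n)$, so that $W_0 \geq \beta-1$ and $0 \leq W_n-W_{n+1} \leq 1$. Since $X_{n+1}=Y_{n+1}$ unless $Y_{n+1} \in U_n$,
\begin{align*}
W_n-W_{n+1} \leq \mathbf 1_{[Y_{n+1} \in U_n]} + \beta\int_{U_n}\mathbf 1_{[Y_{n+1} \in B(x,\epsilon)]}\,dx.
\end{align*}
Given $\mathcal F_n$, each term on the right has expectation at most $\vol(U_n)=W_n/\beta$. For $n<\tau$ the set $U_n$ is non-empty and open in the cube, so $W_n>0$ and
\begin{align*}
\log\frac{1+W_n}{1+W_{n+1}} \leq \frac{W_n-W_{n+1}}{1+W_{n+1}} \leq \frac{W_n-W_{n+1}}{W_n}.
\end{align*}
The left side vanishes for $n \geq \tau$, so its expectation is at most $\frac2\beta\,\mathbb P[\tau>n]$. We may assume that $\tau$ is almost surely finite, as there is otherwise nothing to prove. Summing over $n$ then gives $\log\beta \leq \log(1+W_0) \leq \frac2\beta\,\mathbb E[\tau]$.
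\end{proof}

For fixed $\epsilon \leq 1$ and $d \to \infty$, both $\log\beta$ and $\log N$ equal $\frac d2\log d+O(d)$. By \eqref{eq:both} and Theorem~\ref{thm:volume}, so does $\log\mathbb E[\tau]$. This includes the growth $e^{\Omega(d\log d)}$ noted in \cite{ad}.

\section{Future Work}

The arguments above leave three questions unanswered. The last two were raised in \cite{ad}.
\begin{itemize}
\item Does $\mathbb E[\tau]/(\beta\log\beta)$ converge as $\epsilon \to 0$, and if so, to what limit?
\item Can the exponent $3/2$ in the planar case of Theorem~\ref{thm:hit} be lowered?
\item What is the covering time among obstacles? Lemma~\ref{lem:step} relies on the fact that no step towards a sample is blocked.
\end{itemize}

\section{Conclusion}

The covering time of the \textsc{rrt} in the unit cube is the time at which the last live cell dies. Until then, in fixed dimension, the harmonic number of the count of live cells falls by $\Theta(\epsilon^d)$ per step in expectation. It starts at $\Theta\left(\log\frac1\epsilon\right)$, and the ratio of these two quantities is the order found by Anand and Devroye.

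\end{document}
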